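# The Price of a Lagging Evaluator: Tight Bounds for Anchored Learning in Two-Player Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lagging anchor algorithm can take its gradients from a node evaluator trained by temporal-difference learning, but its convergence theory assumes exact gradients. We determine what the evaluator costs, for expected updates, a tabular evaluator with a fixed step size, and linear time-invariant learning rules. For every setting of the algorithm's parameters, there is a game with eight leaves whose unique, fully mixed solution is unstable. Suppose a rule must converge near fully mixed solutions whenever the singular values of the mixed Hessian lie in $[1/\kappa,1]$. For each fixed $n$, the best convergence time among rules of order $n$ is $\Theta(\kappa^{1+1/(2n-1)})$, and $n$ anchors attain it. With unlimited memory it is $\Theta(\kappa\log\kappa)$. With exact gradients, two anchors already give $O(\kappa)$. We also show that an anchor with inverse-square weights gives global convergence in concave-convex games whose nodes all remain visited, with a step size independent of $\kappa$. Weights of smaller order make some game linearly unstable.

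**Keywords:** two-player zero-sum game, lagging anchor, temporal-difference learning, actor-critic, lower bound

## 1. Introduction

This article asks how far the convergence results for the lagging anchor algorithm (Dahl, 2002) extend to the version intended for large games. The algorithm damps the oscillations of gradient search by pulling each player toward an average of his earlier parameters. Dahl proved local exponential convergence to nondegenerate fully mixed solutions when gradients are exact. For large games he proposed *truncated sampling*, where alternative actions are scored by an evaluator that is trained alongside the players by temporal-difference (TD) learning. He left the effect of the resulting bias to experiment.

One might expect a lookup-table evaluator to be harmless, because its error vanishes when the players come to rest. However, its entries follow the players at different speeds, since some nodes are visited more often than others. We show that these unequal lags change the complexity of the problem.

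Our model uses expected updates, a fixed evaluator step size, and linear time-invariant rules that receive one gradient estimate per round. We measure the number of rounds needed, asymptotically, to reduce a small error by a constant factor. The parameter $\kappa$ bounds the ratio between the strongest and weakest coupling of the players that the rule must handle. The results are as follows.

| Rules allowed | Best time with a TD evaluator | Attained by |
|---|---|---|
| order 1 | $\Theta(\kappa^2)$ | Dahl's algorithm |
| order 2 | $\Theta(\kappa^{4/3})$ | the same, with different anchor factors for the two players |
| order $n$, fixed | $\Theta(\kappa^{1+1/(2n-1)})$ | $n$ anchors |
| unlimited memory | $\Theta(\kappa\log\kappa)$ | $\lceil\log\kappa\rceil$ anchors |

The lower bounds allow coefficients of either sign and different rules for the two players. They therefore cover optimism and momentum as well as anchors. Every entry exceeds the time $O(\kappa)$ that is possible with exact gradients.

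Section 2 reviews earlier work, and Section 3 describes the players and the evaluator. Section 4 defines the learning rules and gives the convergence results. Section 5 presents the game behind the lower bounds and states them. Section 6 concludes, and all proofs are in the Appendix.

## 2. Related work

### 2.1. Learning with exact gradients

Without projections, Dahl's update coincides with the dissipative gradient method of Zheng et al. (2024). They obtain time $O(\kappa^2)$ in bilinear games, with parameters that depend only on the largest singular value. The optimal order for first-order methods in such games is $\kappa$ (Azizian et al., 2020; Ibrahim et al., 2020). Golowich, Pattathil, and Daskalakis (2020) prove last-iterate lower bounds for stationary rules with finite memory. Savcı (2026) studies running-average anchors in self-play, with attention to the staleness of the anchor itself.

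### 2.2. Learning with critics and delays

For a single agent, Chen and Zhao (2023) show under standard assumptions that actor-critic learning works when the ratio of the two step sizes is a sufficiently small constant. Convergence proofs for games often separate the time scales instead, see e.g. Donmez, Arslantas, and Sayin (2026).

The closest work we know is that of Fujimoto, Abe, and Ariu (2025, 2026), where all feedback arrives with one known delay. Their first paper shows that the delay can destabilize optimistic learning. It also shows that extra optimism repairs this, with a step size that does not involve $\kappa$. Their second paper gives exponential rates in bilinear games. Proposition 4 shows that no fixed amount of optimism repairs a TD evaluator, and Propositions 5 and 6 give the cost of the best linear time-invariant repair.

### 2.3. Methods from control theory

Several of our tools are borrowed. Turning robust stability into a statement about omitted values of an analytic function goes back to Tannenbaum (1980). Our logarithmic bound is a gain-phase argument in the tradition of Bode (1945). Geometrically spaced time constants are used by Oustaloup et al. (2000) to hold a phase over a wide band. Our local convergence proof is a small-gain argument, and the global one combines a multiplier of the type of Zames and Falb (1968) with a cutoff in time.

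## 3. Player representation and evaluation

Blue maximizes, and Red minimizes, the expected payoff $E(v,w)$ of a finite game in extensive form. The parameters $x=(v,w)$ lie in a compact convex set $X=V\times W$, and the action probabilities are smooth functions of them. Put $F=(\nabla_vE,-\nabla_wE)$.

For a node $h$, let $d_h(x)$ be the probability of visiting it and $U_h(x)$ the expected payoff from it. Let $p_{ha}(x)$ be the probability of moving from $h$ to its child $ha$. The product rule gives

$$\nabla_vE=\sum_{h\text{ Blue's}}d_h\sum_a U_{ha}\nabla_vp_{ha},\tag{1}$$

and likewise for Red. Truncated sampling replaces $U$ by a table $Y$, whose leaf entries are the true payoffs. We write $\hat F^k$ for the resulting estimate of $F(x^k)$ in round $k$. The other entries follow the expected TD(0) update

$$Y_h^{k+1}=Y_h^k+\gamma\,d_h(x^k)\Big(\sum_ap_{ha}(x^k)Y^k_{ha}-Y_h^k\Big),\tag{2}$$

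where $\gamma\in(0,1]$ is fixed throughout. As in Dahl's stability analysis, sampling noise is left out.

The error $e^k=\hat F^k-F(x^k)$ is controlled by the players' recent movement.

**Proposition 1.** *Suppose $d_h\ge d>0$ on $X$ for all non-terminal nodes. Then*

$$\|e^k\|\le\theta^ke_0+H\sum_{j=1}^k\theta^{k-j}\|x^j-x^{j-1}\|,\tag{3}$$

*where $\theta=1-\gamma d/2$ and $e_0$ is at most a constant times $\|Y^0-U(x^0)\|$. This constant and $H$ depend only on the tree, the parameterization and a bound on the payoffs.*

Our convergence results use only (3), with some $H\ge0$ and $\theta\in(0,1)$. Our lower bounds use the actual update (2).

We call an interior point $x^*$ **$\kappa$-regular** if:

- $F(x^*)=0$;
- the Hessian blocks $M^{vv}$ and $M^{ww}$ of $E$ vanish at $x^*$;
- the mixed block $M^{vw}$ is square, with singular values in $[1/\kappa,1]$.

These are the hypotheses of Dahl's Proposition 5 in quantitative form. The first two hold at fully mixed solutions. We always assume $\kappa\ge4$.

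## 4. Lagging anchors with truncated sampling

### 4.1. Stationary rules

Projections are inactive near an interior point, so we omit them until Section 4.3. A *stationary pair* of rules has the form

$$v^{k+1}-v^k=\sum_{j=0}^kb_j\hat F_v^{k-j},\qquad w^{k+1}-w^k=\sum_{j=0}^kr_j\hat F_w^{k-j},\tag{4}$$

with arbitrary real coefficients. We describe it by the formal series $B(z)=\sum b_jz^{-j}$ and $R(z)=\sum r_jz^{-j}$, and we write $s=z-1$ throughout.

The pair has *order $n$* if $B$ and $R$ are rational functions of degree at most $n$, and $BR$ has at most $n$ distinct zeros in $\mathbb C$. This includes two players using the same filter of degree $n$. It also includes different filters whose degrees add up to $n$. Optimistic gradient search, $B=R=\alpha(2-1/z)$, has order 1, and so does a common momentum rule.

### 4.2. Several anchors

Take $n$ anchors with rates $\beta_j$ and weights $m_j$. Give each anchor to Blue, to Red, or to both. If Blue has the set $I_B$, he updates

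$$\begin{aligned}v^{k+1}&=v^k+\alpha\hat F_v^k+\sum_{j\in I_B}m_j\beta_j(\bar v_j^k-v^k),\\ \bar v_j^{k+1}&=\bar v_j^k+\beta_j(v^k-\bar v_j^k),\qquad \bar v_j^0=v^0.\end{aligned}\tag{5}$$

Red does the same with his set $I_R$. This is a stationary pair of order $n$, with $B=\alpha/\ell_B$ and $R=\alpha/\ell_R$, where

$$\ell_B=1+\sum_{j\in I_B}\frac{m_j\beta_j}{s+\beta_j}$$

and $\ell_R$ is defined likewise. Dahl's algorithm has one anchor for both players, with $m_1=1$ and $\beta_1=\alpha\eta$.

**Proposition 2.** *Let $x^*$ be $\kappa$-regular, and let* (3) *hold. There is $c_*>0$, depending only on $H$ and $\theta$, with the following property. For $n\ge1$ put*

$$K=\kappa^{1/(2n-1)},\quad \alpha=\frac{c_*}{nK},\quad\beta_j=\frac{\alpha K^{2j-2}}{\kappa},\quad m_1=1,\quad m_j=\frac1{n-1}\ \ (j\ge2).$$

*Let $\delta=\alpha/(64000\kappa)$. Then there is a constant $C'$ such that, whenever $\|x^0-x^*\|+e_0$ is sufficiently small, rule* (5) *satisfies*

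$$\|x^k-x^*\|\le C'\big(\|x^0-x^*\|+e_0\big)(1-\delta)^k.$$

*With exact gradients, the same conclusion holds for $n=2$, $\alpha=1/12800$, $\beta_1=\alpha/\kappa$, $\beta_2=\alpha$ and $m_1=m_2=1$.*

The convergence time $1/\delta$ is thus $O(n\kappa^{1+1/(2n-1)})$ with the evaluator, and $O(\kappa)$ without it. For $n=2$, each player needs only one anchor. Dahl's algorithm with $\eta=1/\kappa$ for Blue and $\eta=\kappa^{-1/3}$ for Red achieves $O(\kappa^{4/3})$.

### 4.3. An anchor with inverse-square weights

The parameters in Proposition 2 depend on $\kappa$. To avoid this, consider the averaging rule

$$x^{k+1}=C_X\Big(\sum_{j\ge0}q_jx^{k-j}+\alpha\hat F^k\Big),\qquad x^j=x^0\text{ for }j<0.\tag{6}$$

Here $q_j\ge0$, $\sum q_j=1$, and $C_X$ is the Euclidean projection onto $X$. The *inverse-square weights* are $q_j=1/((j+1)(j+2))$. They move each player halfway toward an average of his earlier states.

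We measure performance by

$$\operatorname{gap}(v,w)=\max_{v'\in V}E(v',w)-\min_{w'\in W}E(v,w').$$

**Proposition 3.** *Let $E$ be concave in $v$ and convex in $w$, let $F$ be $L$-Lipschitz, and let* (3) *hold. Use the inverse-square weights and a step size $\alpha>0$ with*

$$\alpha\Big(L+\frac H{1-\theta}\Big)\le\frac1{4\pi}.$$

*Then for every starting point there is $C$ such that, for all $T\ge2$,*

$$\sum_{k=T}^{2T}\operatorname{gap}(x^k)^2\le\frac{C\log^4T}{T}.$$

*In particular $\operatorname{gap}(x^k)\to0$, and its root mean square over $[T,2T]$ is $O(\log^2T/T)$.*

This applies to any finite game with perfect recall in the sequence representation (Koller, Megiddo, & von Stengel, 1996), if a positive floor is imposed on action probabilities. The payoff is then affine in each player's parameters, and Proposition 1 supplies (3). The gap refers to the game with the floor.

## 5. Application to matching pennies with a hidden stake

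### 5.1. The game

The game $\Gamma(\sigma,\tau)$ has parameters $0<\sigma\le1$ and $|\tau|\le1$. Chance selects a stake, which is $a_1=6\tau$ with probability $1/3$ and $a_2=\tfrac32(\sigma-2\tau)$ with probability $2/3$. Blue then chooses $i=\pm1$, and Red chooses $j=\pm1$. Neither sees the stake or the other's choice. Blue receives $ij$ times the stake.

Let $v$ and $w$ be the expected values of $i$ and $j$. Then $E=\sigma vw$. The unique solution $(0,0)$ is fully mixed, and it is $\kappa$-regular when $\sigma\ge1/\kappa$. The parameter $\tau$ has no effect on exact gradients.

The evaluator, however, works on nodes, and it treats the two stakes separately. Let $Y_{ci}$ be its entry after stake $a_c$ and Blue's choice $i$. Stake $a_c$ has probability $c/3$, so (2) reads

$$Y_{ci}\leftarrow Y_{ci}+\gamma\,\frac c3\,\frac{1+iv}2\,(a_ciw-Y_{ci}).$$

Put $y_c=\frac c6(Y_{c,1}-Y_{c,-1})$ and $g=\gamma/6$. Using (1) and linearizing at the solution gives

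$$\begin{aligned}\hat F_v&=y_1+y_2,& y_1&\leftarrow(1-g)y_1+2g\tau w,\\ \hat F_w&=-\sigma v,& y_2&\leftarrow(1-2g)y_2+2g(\sigma-2\tau)w.\end{aligned}\tag{7}$$

Run (4) and (7) from $v^0=1$ and $w^0=y_1^0=y_2^0=0$, so that the evaluator starts without error. For $0\le\delta<1$, we say that the pair *has rate $\delta$* on the game if

$$\limsup_{k\to\infty}|v^k|^{1/k}\le1-\delta.$$

If this upper limit exceeds 1, the pair is *linearly unstable* on the game.

### 5.2. An instability result

**Proposition 4.** *Let $B$ and $R$ be rational, finite and nonzero at $z=1$. Then the pair is linearly unstable on $\Gamma(\sigma,1)$ for all sufficiently small $\sigma$. In particular, for every $\alpha,\eta>0$, the solution of some $\Gamma(\sigma,1)$ is an unstable fixed point of the lagging anchor algorithm with evaluator* (2).

Informally, the two stakes nearly cancel in the true gradient, while their lags do not. When $w$ moves slowly and $\sigma$ is small, Blue's estimate is about $\sigma w-(\tau/g)\dot w$. The second term feeds the oscillation at a rate proportional to $\sigma$. A fixed anchor drains it only at a rate proportional to $\sigma^2$.

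### 5.3. Lower bounds

We now allow the rules to be tuned to $\kappa$. Let $\mathcal G_\kappa$ be the set of games $\Gamma(\sigma,\tau)$ with $\sigma\ge1/\kappa$.

**Proposition 5.** *If a pair of order $n\ge1$ has rate $\delta>0$ on every game in $\mathcal G_\kappa$, then*

$$1/\delta\ge c\,\kappa^{1+1/(2n-1)},$$

*where $c>0$ depends only on $n$ and $\gamma$.*

**Proposition 6.** *If any stationary pair has rate $\delta>0$ on every game in $\mathcal G_\kappa$, then*

$$1/\delta\ge c\,\kappa\log\kappa,$$

*where $c>0$ depends only on $\gamma$.*

Let $T_n(\kappa)$ be the infimum of $1/\delta$ over pairs of order $n$ that have rate $\delta>0$ on all of $\mathcal G_\kappa$. Let $T_\infty(\kappa)$ be the same infimum over all stationary pairs.

**Corollary 1.** *For fixed $n$ and $\gamma$,*

$$T_n(\kappa)=\Theta\big(\kappa^{1+1/(2n-1)}\big),\qquad T_\infty(\kappa)=\Theta(\kappa\log\kappa).$$

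*Both orders are attained by lagging anchors.*

### 5.4. Relation to the inverse-square anchor

The same games show that the weights in Proposition 3 have the smallest order compatible with linear stability.

**Proposition 7.** *Consider rule* (6) *near the solution.*

(i) *If $\sum_{i\ge j}q_i=o(1/j)$, then for every $\alpha>0$ the rule is linearly unstable on some $\Gamma(\sigma,\tau)$.*

(ii) *With the inverse-square weights and $\alpha$ sufficiently small in terms of $\gamma$, it is linearly unstable on none of them.*

Part (i) covers all weights $q_j=o(j^{-2})$, and all anchors with a finite mean age.

## 6. Conclusion

For expected updates and stationary linear rules, we have determined the order of the convergence time that a tabular TD evaluator permits. Dahl's algorithm, tuned to $\kappa$, is optimal up to a constant among rules of order 1. Each further anchor lowers the exponent, but no amount of memory recovers the time available with exact gradients.

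The lower bounds do not cover nonlinear rules, or rules with a clock, which can pause while the evaluator catches up. Sampling noise and evaluators with approximation error also remain to be studied.

## Appendix

We prove the results in the order stated, with lemmas placed where they are first needed. The letters $c$ and $C$ denote positive constants that may change from line to line. For a sequence $y$, we write $\tilde y(z)=\sum_{k\ge0}y^kz^{-k}$.

**Proof of Proposition 1:** Let $\operatorname{ht}(h)$ be the length of the longest path from $h$ to a leaf. Use the norm $|Z|=\max_h2^{-\operatorname{ht}(h)}|Z_h|$, and put $Z^k=Y^k-U(x^k)$. Since $U_h=\sum_ap_{ha}U_{ha}$, a non-terminal component of $Y^{k+1}-U(x^k)$ equals

$$(1-\gamma d_h)Z_h^k+\gamma d_h\sum_ap_{ha}Z^k_{ha}.$$

Leaf components vanish, and children have smaller height. This vector therefore has norm at most $\theta|Z^k|$. As $U$ is Lipschitz,

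$$|Z^{k+1}|\le\theta|Z^k|+C\|x^{k+1}-x^k\|.$$

By (1), $\|e^k\|\le C|Z^k|$, and (3) follows. □

**Proof of Proposition 2:** We take $c_*\le1/12800$, and small enough that $\delta\le(1-\theta)/2$. In this proof $c$ and $C$ are absolute, while $C'$ may depend on the game and the parameters. Put $\rho=1-\delta$ and

$$A=\begin{bmatrix}0&M^{vw}\\-(M^{vw})^T&0\end{bmatrix},\qquad \ell=\begin{bmatrix}\ell_BI&0\\0&\ell_RI\end{bmatrix},\qquad N=s\ell-\alpha A.$$

*Step 1: a bound on $N^{-1}$.* We show that

$$\|N(z)^{-1}\|\le\frac{CnK}{|s|+\alpha/\kappa}\qquad\text{for }|z|\ge\rho.\tag{8}$$

In this region $|s+\beta_j|\ge\beta_j/2$. Also $(z+1-\beta_j)/(z-1+\beta_j)$ has nonnegative real part, which gives $\operatorname{Re}(s+\beta_j)^{-1}\ge-1$. Since $\sum m_j\le2$ and $\beta_j\le\alpha$, both $\ell_B$ and $\ell_R$ have modulus at most 5 and real part at least $1/2$.

The singular value decomposition splits $N$ into $2\times2$ blocks with determinants

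$$D_\sigma=s^2\ell_B\ell_R+\alpha^2\sigma^2,\qquad 1/\kappa\le\sigma\le1.$$

Write $r=|s|$. The adjugate of a block has norm at most $5r+\alpha\sigma$, so it suffices to prove

$$|D_\sigma|\ge c\,(r^2+\alpha^2\sigma^2)/(nK).\tag{9}$$

If $r\le\alpha\sigma/10$ or $r\ge4\alpha\sigma$, one term of $D_\sigma$ is at least four times the other in modulus, and (9) follows. We may thus assume $\beta_1/10\le r\le4\alpha$. By conjugation, we may also assume $\phi=\arg s\in[0,\pi]$.

Let $\Theta=2\phi+\arg\ell_B+\arg\ell_R$. The last two terms lie in $[-\arccos(1/10),0]$. Hence $\Theta\ge-3$, and $\Theta\le\pi/2$ if $\phi\le\pi/4$.

Suppose $\phi>\pi/4$. From $|1+s|\ge\rho$ we get $\cos\phi\ge-\delta/r-r/2$, so

$$\phi\le\pi/2+2\delta/r+r\le3\pi/4.$$

Thus $\operatorname{Im}s\ge r/2$, and

$$-\operatorname{Im}\frac{\beta_j}{s+\beta_j}\ge\frac{\beta_jr}{2(r+\beta_j)^2}\ge\frac18\min\Big(\frac r{\beta_j},\frac{\beta_j}r\Big).$$

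Put $S=\sum_jm_j\min(r/\beta_j,\beta_j/r)$. Every anchor belongs to some player, and $|\ell_B|,|\ell_R|\le5$. Therefore

$$\Theta\le\pi+4\delta/r+2r-S/40.$$

The first anchor gives $S\ge\beta_1/(100r)$, so $4\delta/r\le S/160$. Consecutive rates have ratio $K^2$, and $\beta_n=\alpha/K$. Some rate is therefore within a factor $10K$ of $r$, so $S\ge1/(10nK)$ and $2r\le8\alpha\le S/160$. Hence $\Theta\le\pi-S/80$.

In all cases $|\Theta|\le\pi-1/(800nK)$. Now (9) follows from

$$|D_\sigma|\ge\big(|s^2\ell_B\ell_R|+\alpha^2\sigma^2\big)\cos(\Theta/2).$$

*Step 2: the errors.* Put $\xi^k=x^k-x^*$ and $f^k=x^{k+1}-x^k$. Write $\hat F^k=A\xi^k+u^k$, so that $u^k=e^k+o(\|\xi^k\|)$. Transforming (5) gives

$$\tilde\xi=N^{-1}(z\ell\xi^0+\alpha\tilde u),\qquad \tilde f=\alpha N^{-1}(zA\xi^0+s\tilde u).$$

Let $\|y\|_T^2=\sum_{k=0}^T\rho^{-2k}\|y^k\|^2$. By (8), $zN^{-1}$ is bounded on $|z|\ge\rho$, and $\|\alpha sN^{-1}\|\le Cc_*$ there. Apply Parseval's identity with $u$ cut off after time $T$. This gives

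$$\|f\|_T\le Cc_*\|u\|_T+C'\|\xi^0\|,\qquad\|\xi\|_{T+1}\le C'\big(\|u\|_T+\|\xi^0\|\big).$$

By (3) and Young's convolution inequality,

$$\|e\|_T\le C'e_0+\frac{2H}{1-\theta}\|f\|_T.$$

Choose $c_*$ so that $2HCc_*/(1-\theta)\le1/2$. If $x^0,\dots,x^T$ lie in a sufficiently small fixed ball around $x^*$, these inequalities give

$$\|u\|_T\le\tfrac34\|u\|_T+C'(\|\xi^0\|+e_0).$$

Hence $\|\xi\|_{T+1}\le C'(\|\xi^0\|+e_0)$, with $C'$ independent of $T$. For small initial data, $x^{T+1}$ is then in the ball too. Induction proves the claim.

*Step 3: exact gradients.* With the second set of parameters, $\beta_2=\alpha$ gives $S\ge r/(16\alpha)$ for $r\le4\alpha$. So again $2r\le S/160$. Since $S\ge1/(400\kappa)$, Step 1 gives (8) with $\kappa$ in place of $nK$. As $e=0$, Step 2 needs only the boundedness of $zN^{-1}$. □

**Proof of Proposition 3:** Translate so that $x^0=0$, and regard $x$ as a bounded sequence on $\mathbb Z$. Norms and inner products of sequences are those of $\ell^2(\mathbb Z)$. Constants do not depend on $T$. Put $a_j=1/(j(j+1))$ for $j\ge1$, and define

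$$(\Delta y)^k=y^k-y^{k-1},\qquad(\mathcal Dy)^k=\sum_{j\ge1}a_j(y^k-y^{k-j}),\qquad\mathcal S=\tfrac12(\mathcal D+\mathcal D^*).$$

The Fourier symbol of $\mathcal S$ is $m(\omega)=\sum a_j(1-\cos j\omega)$. It satisfies

$$|\omega|/(2\pi)\le m(\omega)\le2|\omega|\qquad(|\omega|\le\pi).\tag{10}$$

For the lower bound, each term with $j\le\pi/|\omega|$ is at least $\omega^2/\pi^2$. For the upper bound, use $1-\cos j\omega\le\min(2,j^2\omega^2/2)$ and split the sum at $2/|\omega|$. Consequently, for $y\in\ell^2$,

$$\|\Delta y\|\le2\pi\|\mathcal Sy\|,\qquad\|\mathcal Sy\|\le\pi\|\Delta y\|,\qquad\langle\mathcal Dy,\mathcal Sy\rangle=\|\mathcal Sy\|^2.$$

For $k\ge1$, rule (6) can be written

$$u^k=\varepsilon^k-(\mathcal Dx)^k,\qquad u^k=\nu^k-\alpha F(x^k),\qquad\varepsilon^k=\alpha\big(\hat F^{k-1}-F(x^k)\big),$$

where $\nu^k$ lies in the normal cone of $X$ at $x^k$. Concavity and convexity give

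$$\langle u^k-u^l,x^k-x^l\rangle\ge0,\qquad\operatorname{gap}(x^k)\le\operatorname{diam}(X)\|u^k\|/\alpha.$$

Let $\varphi$ equal 1 on $[T,2T]$, vanish outside $(T/2,3T)$, and be linear on the two remaining intervals. It differs from its shift by $j$ by at most $C\min(j,T)/\sqrt T$ in norm. Put $y=\varphi x$. Symmetrizing in $k$ and $l$ shows that

$$\big\langle\varphi u,\ \mathcal Sy-(\mathcal S\varphi)x\big\rangle=\frac14\sum_{k\ne l}a_{|k-l|}\varphi^k\varphi^l\langle u^k-u^l,x^k-x^l\rangle\ge0.$$

Moreover $\varphi u=\varphi\varepsilon-\mathcal Dy+\chi$, where $\chi^k=\sum_ja_j(\varphi^k-\varphi^{k-j})x^{k-j}$. With $Z=\|\mathcal Sy\|$, we obtain

$$Z^2\le\big(\|\varphi\varepsilon\|+\|\chi\|\big)Z+\|\varphi u\|\,\|(\mathcal S\varphi)x\|.\tag{11}$$

The shift estimate gives $\|\chi\|\le C\log T/\sqrt T$ and $\|(\mathcal S\varphi)x\|\le C/\sqrt T$. By (3),

$$\|\varepsilon^k\|\le\alpha\Big(\theta^{k-1}e_0+L\|(\Delta x)^k\|+H\sum_{j\ge1}\theta^{j-1}\|(\Delta x)^{k-j}\|\Big).$$

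The sequence $k\mapsto\varphi^k(\Delta x)^{k-j}$ has norm at most $\|\Delta y\|+C(j+1)/\sqrt T$. The condition on $\alpha$ therefore gives

$$\|\varphi\varepsilon\|\le Z/2+C/\sqrt T.$$

Finally, $\|y\|\le C\sqrt T$ and $\|\mathcal Dy\|\le\sum_ja_j\min(j\|\Delta y\|,2\|y\|)$. Splitting this sum at $j=T$ yields

$$\|\varphi u\|\le C\log T\,(Z+T^{-1/2}).$$

Substitution in (11) gives $Z^2\le CZ\log T/\sqrt T+C\log T/T$. Hence $Z\le C\log T/\sqrt T$, and $\|\varphi u\|^2\le C\log^4T/T$. □

For the remaining proofs we solve (4) and (7). The evaluator equations give

$$\tilde y_1+\tilde y_2=\frac{2g}{s+2g}(\sigma-\tau\psi)\,\tilde w,\qquad\psi=\frac s{s+g}.$$

The players' equations are $s\tilde v-z=B(\tilde y_1+\tilde y_2)$ and $s\tilde w=-\sigma R\tilde v$. If $BR=0$, then $v^k=1$ for all $k$, and no positive rate is possible. Otherwise, as formal series,

$$\tilde v=\frac{z\,\Psi}{s\,(\Psi+\sigma^2-\sigma\tau\psi)},\qquad\Psi=\frac{s^2(s+2g)}{2g\,BR}.\tag{12}$$

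**Proof of Proposition 4:** Put $b=B(1)R(1)$, $\tau=1$ and $s=\sigma t$. As $\sigma\to0$,

$$\sigma^{-2}(\Psi+\sigma^2-\sigma\psi)\to t^2/b+1-t/g$$

locally uniformly in $t$. The roots of the limit have sum $b/g$ and product $b$. For either sign of $b$, one of them has positive real part.

By Hurwitz's theorem, for small $\sigma$ the denominator in (12) has a zero with $t$ near this root. At that zero $\Psi\ne0$ and $|z|>1$. So $\tilde v$ has a pole outside the unit circle, which is linear instability.

For Dahl's algorithm, $B(1)=R(1)=\alpha/2$. Together with (2), it is a smooth finite-dimensional map near the solution. Its derivative has an eigenvalue outside the unit circle, so the fixed point is unstable. □

**Lemma 1.** *Let $0\le\mu\le1/4$ and $BR\ne0$. Suppose the pair has rate $\delta\ge0$ on every $\Gamma(\sigma,\tau)$ with $\sigma\ge\mu$. Then $\Phi=\Psi+\mu^2$ is meromorphic in $\Omega=\{|z|>1-\delta\}\cup\{\infty\}$, with a pole of order at least 3 at infinity. If $\delta>0$, then $\Phi=\mu^2$ at $z=1$. Moreover:*

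(a) *$\Phi$ takes no value in $[-1/2,0]$ on $\Omega$.*

(b) *Suppose that at a point of $\Omega$ we have $\operatorname{Im}\psi\ge c_0|\psi|>0$ and $\operatorname{Re}\Phi=-a^2$, with $0<a\le1/2$. Then at that point*

$$|\operatorname{Im}\Phi|>\tfrac12c_0\,a\min(a,|\psi|).$$

**Proof:** For each game in question, $\tilde v$ is holomorphic in $\Omega$ and equals 1 at infinity. Taking $\sigma=1$ and $\tau=0$ in (12) gives $1+1/\Psi=z/(s\tilde v)$. This continues $\Psi$ meromorphically to $\Omega$, and shows that $\Psi$ vanishes at $z=1$ when $\delta>0$. The order of the pole at infinity follows from the definition of $\Psi$.

Equation (12) now holds throughout $\Omega$. Since $\tilde v$ has no pole there,

$$\Psi\ne-\sigma^2+\sigma\tau\psi\quad\text{whenever the right side is finite and nonzero.}\tag{13}$$

Taking $\tau=0$ shows that $\Phi$ omits $[\mu^2-1,0)$. A nonconstant meromorphic function is open, so $\Phi$ omits 0 as well. This proves (a).

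Suppose (b) fails, and put $q=\operatorname{Im}\Phi/\operatorname{Im}\psi$. Then $|q\psi|\le a^2/2$ and $|q|\le a/2$. Define

$$\sigma^2=\mu^2+a^2+q\operatorname{Re}\psi,\qquad\tau=q/\sigma.$$

We have $\mu^2+a^2/2\le\sigma^2\le1$ and $|\tau|\le1$. But $\Psi=-\sigma^2+\sigma\tau\psi$, and this number has negative real part. This contradicts (13). □

**Proof of Proposition 5:** Constants depend only on $n$ and $\gamma$. Put $\mu=1/\kappa$ and $K=\max(1,\mu/\delta)$. We follow the size of $\Phi/s$ as $|s|$ increases, and bound its growth between consecutive poles.

*Step 1: zeros and poles.* Regard $\Phi$ as a real rational function of $s$, of degree at most $2n+3$. By Lemma 1, $\Phi(0)=\mu^2$, and each zero $\zeta$ satisfies $|1+\zeta|\le1-\delta$. Hence

$$\operatorname{Re}\zeta\le-\delta,\qquad\delta\le|\zeta|\le2.$$

Choose $0\le t_1\le\dots\le t_n$ so that the list contains the value of $|s|$ at every zero of $BR$. It then contains the modulus of every finite pole $\chi$ of $\Phi$. If $t_1>0$, then $\Phi'(0)=0$ by (12).

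Counting multiplicities, define

$$J(r)=\mu^2\,\frac{\prod_\zeta\max(1,r/|\zeta|)}{\prod_\chi\max(1,r/|\chi|)}.$$

Call the moduli of the zeros and finite poles *breakpoints*. There are at most $4n+6$ of them. Between breakpoints, $J$ is a constant times $r^k$. Here $k=k(r)$ is the number of zeros minus the number of poles in $|s|<r$. We have $J\le\mu^2$ on $(0,\delta]$. The pole at infinity gives $k(r)\ge3$ for $r>2$.

If $r$ is not a breakpoint and $|s|=r$, then

$$\Phi(s)=\pm J(r)\Big(\frac sr\Big)^k\,\frac{\prod_{|\zeta|<r}(1-\zeta/s)\prod_{|\zeta|>r}(1-s/\zeta)}{\prod_{|\chi|<r}(1-\chi/s)\prod_{|\chi|>r}(1-s/\chi)}.\tag{14}$$

Call $r$ *clear* if $(r/\Lambda,\Lambda r)$ contains no breakpoint. Fix $\Lambda=\Lambda(n)$ so large that, for clear $r$, the principal logarithms of the factors in the last fraction have moduli summing to at most $1/10$.

*Step 2: growth is at most quadratic.* Let $r$ be clear with $J(r)\le1/8$. The quarter circle from $s=r$ to $s=ir$ lies in $\Omega$, and $|\Phi|\le1/4$ on it. By Lemma 1(a), $\Phi$ is never negative there. So the sign in (14) is positive, and the argument of $\Phi$, continued from 0 along the arc, ends at a value $\Theta<\pi$. Since $|\Theta-k\pi/2|\le1/10$, we get $k\le2$.

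It follows that a breakpoint-free interval on which $J\le1/8$ and $k\ge3$ has endpoint ratio at most $\Lambda^2$. Let $r_1$ be the first radius where $J=1/8$. Then $\delta<r_1\le C$, and

$$J(r')\le C(r'/r)^2J(r)\qquad(0<r\le r'\le r_1).\tag{15}$$

In particular, $\lambda(r)=\sqrt{J(r)}/r$ is at most $CK$ on $[\delta,r_1]$.

*Step 3: quadratic growth needs a nearby breakpoint.* Let $r\le r_1$ be clear with $k(r)=2$. Let $r_-$ be the largest breakpoint below $r$. Let $r_+$ be the smallest modulus of a *pole* above $r$, or $\infty$ if there is none. We claim that

$$\min\big(1,1/\lambda(r)\big)\le C\,(r_-/r+r/r_+).\tag{16}$$

At $s=ir$ we have $|\psi|\ge cr$ and $\operatorname{Im}\psi\ge c|\psi|$, because $r\le C$. Also $J/2\le-\operatorname{Re}\Phi\le|\Phi|\le2J$. Lemma 1(b) gives

$$\pi-\Theta\ge|\operatorname{Im}\Phi|/|\Phi|\ge c\min(1,1/\lambda).$$

On the other hand, $\Theta-\pi$ is the argument of the last fraction in (14). A zero with $|\zeta|>r$ contributes positively, since $\operatorname{Im}(1-ir/\zeta)=-r\operatorname{Re}(1/\zeta)>0$. Every other factor contributes at most $Cr_-/r$ or $Cr/r_+$ in absolute value. This proves (16).

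*Step 4: before the first pole.* Put $Q(r)=J(r)/r$. We have $Q(\delta)\le\mu^2/\delta$.

Suppose $t_1>\delta$. Then $\Phi'(0)=0$ gives $\sum1/\zeta=\sum1/\chi$. Every zero satisfies $-\operatorname{Re}(1/\zeta)\ge\delta/|\zeta|^2>0$, while $|\sum1/\chi|\le C/t_1$. So every zero has $|\zeta|\ge c\sqrt{\delta t_1}$, and $J\le\mu^2$ below this radius. For $\delta\le r\le\min(t_1,r_1)$, inequality (15) now gives

$$J(r)\le C\mu^2\max\Big(1,\frac{r^2}{\delta t_1}\Big)\le C\mu^2r/\delta.$$

Thus $Q\le C\mu^2/\delta$ on this range.

*Step 5: between the poles.* Work within $[\delta,r_1]$. Where $k\le1$, $Q$ does not increase. By Step 2, the pieces with $k\ge3$ together multiply it by at most $C$.

Inside $(t_j,t_{j+1})$ there are no pole moduli, so $k$ increases at every breakpoint. There is therefore at most one piece $[u,u']$ with $k=2$. On it $\lambda$ is constant, and $Q$ grows by the factor $u'/u$. If $u'/u>\Lambda^2$, apply (16) at $r=\sqrt{uu'}$. In either case

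$$u'/u\le CK^2.$$

There is likewise at most one such piece beyond $t_n$, and there $r_+=\infty$. If $u'/u>\Lambda^2$, apply (16) at $r=u'/\Lambda$. In either case $u'/u\le C\max(1,\lambda)$. From this piece onward $k\ge2$, so $\lambda\le\lambda(r_1)\le1/r_1$. Since $r_1\le C$, the growth of $Q$ beyond $t_n$ is at most a factor $C/r_1$, whether or not such a piece exists.

Multiplying these bounds gives

$$\frac1{8r_1}=Q(r_1)\le C\,\frac{\mu^2}\delta\,K^{2(n-1)}\,\frac1{r_1}.$$

That is, $\kappa\le C(\mu/\delta)\max(1,\mu/\delta)^{2n-2}$. For either value of the maximum, this implies $\mu/\delta\ge c\kappa^{1/(2n-1)}$. □

The next lemma uses the theorems of Herglotz and Fatou (see Garnett, 1981) in the following form. Let $G$ be holomorphic with positive real part in the right half-plane, and real on the positive axis. Then $G$ has finite boundary values $G(it)$ almost everywhere, and for $b>0$

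$$\frac{G(b)}b=a_\infty+\int_{[0,\infty)}\frac{d\nu(t)}{b^2+t^2},\qquad a_\infty\ge0,\qquad d\nu\ge\frac2\pi\operatorname{Re}G(it)\,dt.\tag{17}$$

**Lemma 2.** *Assume the hypotheses of Lemma 1, and $\delta\le g/2$. Put*

$$\rho=1-\delta,\qquad p=\frac{z-\rho}{z+\rho},\qquad p_0=\frac\delta{2-\delta},\qquad G(p)=\sqrt{\frac{2\Phi}{2\Phi+1}},$$

*with the principal square root. Let $c_1=1/3200$. There is $c>0$, depending only on $\gamma$, such that every positive $b\in[p_0,1]$ satisfies*

$$G(b)/b\ge1+c\log^+\big(c_1/G(b)\big).$$

**Proof:** The variable $p$ maps $\Omega$ onto the right half-plane. By Lemma 1(a), $G$ is holomorphic there with positive real part. It is real on the positive axis, and $G(1)=1$. By (17), $f(b)=G(b)/b$ is nonincreasing, so $f\ge1$ on $(0,1]$.

We first show that, for almost every $t\in[p_0,1]$,

$$|G(it)|<1/4\quad\Longrightarrow\quad\operatorname{Re}G(it)\ge c\min(|G(it)|,t).\tag{18}$$

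At $p=it$ we have $\operatorname{Im}z\ge t/2$, $|s|\le4t$ and $g/2\le|s+g|\le2$. Hence

$$gt/8\le\operatorname{Im}\psi\le|\psi|\le8t/g.$$

Up to a factor 2, the same bounds hold at nearby interior points. Consider such a point with $|G|<1/4$. We may assume $\operatorname{Re}G\le|G|/4$, since otherwise the desired bound holds there. From $2\Phi=G^2/(1-G^2)$ we get

$$|G|^2/4\le-\operatorname{Re}\Phi\le|G|^2,\qquad|\operatorname{Im}\Phi|\le2|G|\operatorname{Re}G.$$

Lemma 1(b) gives $\operatorname{Re}G\ge c\min(|G|,t)$. Passing to the boundary proves (18).

Now let $b\in[p_0,1]$ be positive with $G(b)<c_1$. Then $b\le G(b)<1/2$. Consider the probability measure

$$dP_b=\frac2\pi\,\frac{b\,dt}{b^2+t^2}\quad\text{on }(0,\infty).$$

The functions $G^{\pm1/2}$ have arguments in $(-\pi/4,\pi/4)$. Applying (17) to them gives

$$\int|G(it)|^{\pm1/2}\,dP_b\le\sqrt2\,G(b)^{\pm1/2}.$$

By Markov's inequality, $G(b)/800\le|G(it)|\le800\,G(b)$ outside a set of measure $1/10$. Also $P_b([b,2b])>1/5$. So (18) gives $\operatorname{Re}G(it)\ge cb$ on a subset of $[b,2b]$ of measure at least $1/10$. Differentiating (17), we obtain

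$$-bf'(b)\ge\int\frac{2b}{b^2+t^2}\operatorname{Re}G(it)\,dP_b\ge c.$$

Since $f$ is nonincreasing, $G<c_1$ throughout $[b,\,c_1/f(b))$, and this interval lies in $(0,1]$. Integrating the last inequality over it gives $f(b)\ge1+c\log(c_1/G(b))$. If $G(b)\ge c_1$, the claim is just $f(b)\ge1$. □

**Proof of Proposition 6:** Put $\mu=1/\kappa$, and first suppose $\delta\le g/2$. The point $p_0\ge\delta/2$ corresponds to $z=1$, so $G(p_0)\le\sqrt2\mu$. Lemma 2 gives

$$2\sqrt2\,\mu/\delta\ge1+c\log^+(c_1\kappa/\sqrt2),$$

and the right side is at least a constant times $\log\kappa$.

If $\delta>g/2$, the pair also has rate $g/2$. The first case then bounds $\kappa\log\kappa$ by a constant, and the claim follows from $1/\delta\ge1$. □

**Proof of Corollary 1:** The lower bounds are Propositions 5 and 6. For the upper bounds take $X=[-1/2,1/2]^2$. Proposition 1 holds with $d=1/12$, and with the same $H$ for all the games $\Gamma(\sigma,\tau)$.

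Apply Proposition 2 from $v^0=\varepsilon$, $w^0=0$ and an exact table. Dividing by $\varepsilon$ and letting $\varepsilon\to0$ shows that the linearized system has rate $\delta$, where $1/\delta\le Cn\kappa^{1+1/(2n-1)}$ and $C$ depends only on $\gamma$. For $n=\lceil\log\kappa\rceil$, this is $O(\kappa\log\kappa)$. □

**Proof of Proposition 7:** Put $P_j=\sum_{i\ge j}q_i$ and $P(z)=\sum_{j\ge0}P_jz^{-j}$. In the interior, (6) is equivalent to

$$\sum_{j\ge0}P_j(x^{k+1-j}-x^{k-j})=\alpha\hat F^k.$$

It is therefore the stationary pair $B=R=\alpha/P$.

(i) Suppose the rule is linearly unstable on none of the games. Then Lemma 2 applies with $\mu=\delta=0$. Let $z=(1+b)/(1-b)$ and $b\downarrow0$. By (12),

$$f(b)=G(b)/b\le\sqrt{2\Psi}/b\le CP(z)/\alpha=o(\log(1/b)),$$

where the last step uses $P_j=o(1/j)$. But Lemma 2 gives $f(b)+c\log f(b)\ge c\log(c_1/b)$. This is a contradiction.

(ii) For the inverse-square weights, put $\mathcal D(z)=sP(z)/z=1-\sum_{j\ge1}z^{-j}/(j(j+1))$. By (10),

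$$\operatorname{Re}\mathcal D(z)\ge|1-1/z|/(2\pi)$$

on the unit circle. The left side is harmonic and the right side is subharmonic in $1/z$, so the inequality holds for $|z|>1$ too. Define

$$A(z)=\begin{bmatrix}0&\frac{2g}{s+2g}(\sigma-\tau\psi)\\-\sigma&0\end{bmatrix}.$$

The matrix $A(1)$ is real and skew-symmetric. For $|z|\ge1$ we have $\|z^{-1}A(z)-A(1)\|\le C|1-1/z|$, with $C$ depending only on $\gamma$.

By (12), $\tilde v$ is meromorphic in $|z|>1$. A pole there would give a unit vector $x\in\mathbb C^2$ with $\mathcal D(z)x=\alpha z^{-1}A(z)x$. Taking the real part of the inner product with $x$ gives $1/(2\pi)\le C\alpha$. For smaller $\alpha$ there is no such pole, so $\limsup|v^k|^{1/k}\le1$. □
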